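# Perfect Copiers in Crowdsourcing: Tight Limits on Copy Detection and Incentives

Claude

*Autonomous unpublished manuscript*

***Abstract*—The crowdsourcing mechanism of Jiang et al. detects copiers from the submitted data and then buys answers by estimated accuracy. We determine how much a copier must read to defeat every mechanism of this kind. A copier is *perfect* if its answer, jointly with all the others, has exactly the distribution of an independent worker's answer. We assume that tasks have a fixed number of values and that the copier knows the model and reads adaptively. Suppose each of $n$ workers knows the truth with probability $\theta$, its skill, and otherwise guesses. We construct a perfect copier that claims any skill $\sigma<1$ with $O(\theta^{-2}\ln\frac1{1-\sigma})$ expected reads, regardless of $n$. This is optimal for $\theta\le 1/2$ and large $n$. For identical workers with arbitrary task difficulties and false-value distributions, with answer probabilities bounded away from zero, the worst-case cost is $\Theta(\sqrt n)$. Finally, for $\theta\le1/2$ and large $n$, payments without ground truth can deter copying if and only if the cost of a read, relative to the cost of working, exceeds a threshold of order $\theta$.**

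***Keywords*—crowdsourcing; truth discovery; copy detection; Bernoulli factory; lower bound**

## I. INTRODUCTION

A crowdsourcing platform buys several answers to each task because independent errors cancel. Copied answers offer no such benefit. Jiang, Niu, Xu, Yang and Xu [1] address this with a two-stage mechanism, $IMC^2$. Its first stage, *DATE*, estimates dependence and accuracy from a snapshot of the answers, using a Bayesian model of the kind introduced in [2]. Its second stage is a reverse auction that is truthful in the bids.

The likelihood used by *DATE* describes a copier that repeats a fixed source with a fixed probability. As [1] notes, real copiers may also combine sources and revise what they read. It is natural to hope that a better detector would catch them too.

Simple examples support this hope. Two independent workers of accuracy $0.6$ agree on a binary task with probability $0.52$. A copier that repeats a random one of $n$ such workers agrees with each of them with probability $0.52+0.48/n$. Given enough tasks, a platform that knows the accuracies will notice. The copier could erase every trace by reading all $n$ answers and sampling from the conditional law of one more. In a large crowd, however, that would cost more than doing the task.

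We show that a constant expected number of reads already erases every trace. The difficulty is exactness. Any bias is exposed by enough tasks, so the copier must reproduce a function of all $n$ answers on every input, including rare near-ties.

Our contributions are the following. The number of values is fixed, and the copier knows the model.

- For independent workers of skill at least $\theta$, we construct a perfect copier that claims skill $\sigma$ with $O(\theta^{-2}\ln\frac1{1-\sigma})$ expected reads. The only earlier perfect copier we know for this model reads everything.
- We prove a matching lower bound for large crowds of common skill $\theta\le1/2$. Passing as an ordinary member of such a crowd costs $\Theta(1/\theta)$ reads.
- For identical workers with any distribution of tasks, with answer probabilities bounded away from zero, $O(\sqrt n)$ expected reads suffice. This is optimal in the worst case.
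- For large crowds of common skill $\theta\le 1/2$, we determine up to a constant factor the reading cost at which copying can be deterred, and we give a payment rule that attains it.

These results do not contradict the theorems of [1], whose incentive guarantee concerns bids. They show how far that guarantee can be extended to the data.

Section II gives the model. Section III constructs the copier, and Section IV treats general tasks. Section V proves the lower bounds. Section VI draws the consequences for mechanisms. Section VII discusses earlier work, and Section VIII concludes.

## II. SYSTEM MODEL

### A. Independent Workers

Tasks are independent, so we describe one. Its truth $Y$ is uniform on $[q]=\{1,\dots,q\}$, where $q\ge2$. All implicit constants may depend on $q$. We write $u$ for the uniform law on $[q]$ and $\mathbf 1_y$ for the point mass at $y$.

Given $Y=y$, the answers $X=(X_1,\dots,X_n)$ are independent, and $X_i$ has a law $C_i(y,\cdot)$ with positive entries [3]. A *standard worker of skill* $\theta\in(0,1)$ has
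$$C(y,\cdot)=\theta\mathbf 1_y+(1-\theta)u .$$
This is the uniform false-value model of [1]. The accuracy is $A=\theta+(1-\theta)/q$, and each false value has probability $B=(1-\theta)/q$.

Our construction also allows nonuniform false values. Put
$$\lambda_i=\max_{y,y',a}\ln\frac{C_i(y,a)}{C_i(y',a)}.$$
For $\gamma\in(0,1]$, worker $i$ is *$\gamma$-informative* if $\lambda_i\ge\gamma$ and
$$\sum_a\sqrt{C_i(y,a)C_i(y',a)}\le e^{-\gamma\lambda_i}\qquad\text{for all }y\ne y'. \tag{1}$$
Every positive matrix with distinct rows is $\gamma$-informative for some $\gamma$.

A standard worker of skill $\theta$ is $\Omega(\theta)$-informative. Indeed, $\lambda=\ln(A/B)\ge\theta$ and $\theta=(e^\lambda-1)/(e^\lambda+q-1)$. The negative logarithm of the sum in (1) is
$$\ln\frac{e^\lambda+q-1}{2e^{\lambda/2}+q-2}.$$
Its ratio to $\theta\lambda$ is positive and continuous in $\lambda$, with limits $1/4$ at $0$ and $1/2$ at $\infty$. The ratio is therefore bounded away from zero.

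### B. Copiers

A *copier* is a randomized algorithm that reads entries of $X$ adaptively, halts almost surely on every input, and submits a value $Z$. It knows the model but has no other information about $Y$. Its *read cost* is the expected number of distinct entries it reads, over $X$ and its private coins. We charge for reads only, not for computation. The copier may choose different sources on different tasks and may occasionally read everything.

**Definition 1.** (Perfect copier) *A copier is perfect with claimed skill $\sigma\in(0,1)$ if $(X,Z)$ has the law it would have if $Z$ came from a further independent standard worker of skill $\sigma$.*

Let $\pi(x)$ be the posterior law of $Y$ given $X=x$, and let $\eta=1-\sigma$. A copier is perfect exactly when its output on every input $x$ has law
$$h(x)=\sigma\pi(x)+\eta u. \tag{2}$$

### C. Desirable Property

Suppose that on each task a worker can obtain its own answer at cost $c>0$, and can read other workers' answers at cost $\kappa$ each. It is *honest* if it works, reads nothing, and submits its own answer.

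**Definition 2.** (Copy-proofness) *A payment rule is copy-proof if, when all other workers are honest, honesty maximizes a worker's expected payment minus costs. The deviating worker may combine working and reading adaptively, and may read any other worker, as the last to submit can.*

## III. PERFECT COPYING

The copier is built in three steps. It finds the most likely value with a small but unknown error probability. It then turns that unknown error into a prescribed one. Finally, it corrects for the difference between the most likely value and a posterior sample. In this section all $n$ workers are $\gamma$-informative.

### A. Finding the Leading Value

Let $\Lambda=\sum_i\lambda_i\ge n\gamma$, and define the scores
$$s_y(x)=\Lambda^{-1}\sum_i\ln C_i(y,x_i).$$
Then $\pi_y(x)\propto e^{\Lambda s_y(x)}$. The *leader* $y^*(x)$ is the value of highest score, with ties broken by index. The *margin* $g(x)$ is the gap between the two highest scores.

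**Lemma 1.** *We have $\mathbb E[1-\pi_Y(X)]\le\varepsilon_n:=qe^{-n\gamma^2}$ and $\Pr[g(X)<\gamma]\le qe^{-n\gamma^2/2}$.*

*Proof:* Condition on $Y=y$ and fix $a\neq y$. By independence and (1),
$$\mathbb E\,e^{\Lambda(s_a-s_y)/2}\le e^{-\gamma\Lambda}.$$
Since $\pi_a\le\min\{1,e^{\Lambda(s_a-s_y)}\}\le e^{\Lambda(s_a-s_y)/2}$, summing over $a$ gives the first claim. Markov's inequality gives $\Pr[s_y-s_a<\gamma]\le e^{-\gamma\Lambda/2}$, and a union bound gives the second. ∎

A *poll* picks worker $i$ with probability $\lambda_i/\Lambda$, reads $x_i$, and returns the vector $\xi$ with $\xi_y=\lambda_i^{-1}\ln C_i(y,x_i)$. Thus $\mathbb E\xi=s(x)$ and $|\xi_a-\xi_b|\le1$.

For $0<\alpha\le1/2$, let $d=\lceil32\gamma^{-2}\ln(2q/\alpha)\rceil$. The procedure $\mathrm{Test}(\alpha)$ runs rounds $k=0,1,\dots$ as long as $2^kd\le n$. Round $k$ averages $2^kd$ fresh polls. If one coordinate exceeds every other by at least $\gamma/2$, the procedure returns that value. If no round returns a value, it reads all of $x$ and returns $\bot$.

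**Lemma 2.** *On every input, the probability that $\mathrm{Test}(\alpha)$ returns a value $a$ with $s_a-\max_{b\ne a}s_b\le\gamma/4$ is at most $\alpha$. Its read cost is $O(d)$.*

*Proof:* By Hoeffding's inequality, the round-$k$ average of $\xi_a-\xi_b$ deviates from its mean by $\gamma/4$ or more in a given direction with probability at most $\delta_k=(\alpha/2q)^{2^k}$. The first claim follows because $q\sum_k\delta_k\le\alpha$.

If $g(x)\ge\gamma$, round $k$ fails to return a value with probability at most $q\delta_k$. Reading all of $x$ costs less than the first omitted round would. The expected cost on such an input is therefore at most $d+\sum_k2^{k+1}d\,q\delta_k=O(d)$. By Lemma 1, the other inputs contribute at most $nqe^{-n\gamma^2/2}=O(\gamma^{-2})$. ∎

A *roll* runs $\mathrm{Test}(\alpha)$ and replaces $\bot$ by $y^*(x)$, which is then known. On every input, a roll equals $y^*(x)$ with probability at least $1-\alpha$.

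### B. Making the Error Exact

A *$v$-coin* shows heads with probability $v$. We use the following result of Huber.

**Theorem 1.** ([4, Theorem 1]) *Let $J>1$ and $\epsilon\in(0,1)$ be known. Given independent flips of a $v$-coin, where $v$ is unknown and $Jv\le1-\epsilon$, one can simulate a $Jv$-coin exactly with at most $9.5J/\epsilon$ flips in expectation.*

The next proof combines it with a power series, as in [5], and a race between values, as in [6].

**Lemma 3.** *Suppose independent rolls have an unknown law $p$, with $p_y\ge1-\eta/(16q)$ for an unknown $y$. Then one can sample exactly from $\sigma\mathbf 1_y+\eta u$ with $O(1)$ rolls in expectation, uniformly in $\eta$.*

*Proof:* For $a\in[q]$, let $v_a=2p_a(1-p_a)\le\eta/(8q)$. Checking whether exactly one of two rolls equals $a$ gives a $v_a$-coin. With $J=4q/\eta\ge8$, Theorem 1 gives a $Jv_a$-coin for at most $38J$ expected rolls.

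Let $c_k=\binom{2k}k4^{-k}\le1$. Since $1-2v_a=(2p_a-1)^2$, the binomial series gives
$$w_a:=\sum_{k\ge1}c_k(2v_a)^k=\frac1{|2p_a-1|}-1 .$$
As $p_a>1/2$ exactly when $a=y$, it follows that
$$w_a\,(p_a-\tfrac12)=\mathbf 1_y(a)-p_a. \tag{3}$$

Let $L=q\sigma/(2\eta)\le J/8$ and $\omega_k=Lc_k(2/J)^k\le4^{-k}$. Choose $k\ge1$ with probability $\omega_k$, and declare tails with the remaining probability. Having chosen $k$, declare heads if and only if $k$ independent $Jv_a$-coins all show heads. This is an $Lw_a$-coin. It uses at most $38J\sum_kk4^{-k}\le17J$ expected rolls.

A *trial* picks $a$ uniformly and flips the $Lw_a$-coin. On heads, it accepts if a fresh roll equals $a$. On tails, it accepts with probability $1/2$. By (3), it picks and accepts $a$ with probability
$$\frac1q\Big(\frac12+Lw_a\big(p_a-\tfrac12\big)\Big)=\frac12\Big(\frac1q+\frac\sigma\eta\big(\mathbf 1_y(a)-p_a\big)\Big).$$
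These probabilities sum to $1/2$. Repeating trials until one accepts therefore takes two trials on average and yields the law $u+(\sigma/\eta)(\mathbf 1_y-p)$.

Now output a single roll with probability $\sigma$, and otherwise output the first accepted value. The output has law
$$\sigma p+\eta u+\sigma(\mathbf 1_y-p)=\sigma\mathbf 1_y+\eta u.$$
The expected number of rolls is at most $1+2\eta(17J+1)\le136q+3$. ∎

### C. Completing the Distribution

The last step is a form of the mixture method of random variate generation [7].

**Lemma 4.** *Let $h(x)$ be a target law and $\tilde h(x)$ a law that can be sampled. Suppose a randomized alarm rings with probability $F(x)$, and $(1-F(x))\tilde h(x)\le h(x)$ coordinatewise for every $x$. Then $h(x)$ can be sampled by running the alarm, sampling $\tilde h(x)$ if it is silent, and reading all of $x$ if it rings.*

*Proof:* Use fresh coins for $\tilde h$. If the alarm rings, $x$ is known, so sample from the probability vector $(h-(1-F)\tilde h)/F$. ∎

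---

**Algorithm 1: Perfect Copier** (for $\sigma\ge1/2$)

1. Set $\alpha=\eta/(16q)$.
2. Run $\mathrm{Test}(\alpha)$, and ring the alarm if it returns $\bot$.
3. Independently, ring the alarm with probability $\min\{1,qe^{-\Lambda\gamma/4}\}$.
4. If the alarm is silent, apply Lemma 3 to fresh rolls to sample $\tilde h=\sigma\mathbf 1_{y^*}+\eta u$.
5. Otherwise read all of $x$ and sample the remainder as in Lemma 4.

---

**Theorem 2.** *For any number of $\gamma$-informative workers and any $\sigma\in(0,1)$, there is a perfect copier with claimed skill $\sigma$ and read cost $O(\gamma^{-2}\ln\frac1{1-\sigma})$. For standard workers of skill at least $\theta$, this is $O(\theta^{-2}\ln\frac1{1-\sigma})$.*

*Proof:* Let $\sigma\ge1/2$. We claim that Algorithm 1 has $F\ge1-\pi_{y^*}$ on every input. If $g(x)\le\gamma/4$, Lemma 2 gives $F\ge1-\alpha\ge1-1/q\ge1-\pi_{y^*}$. Otherwise $1-\pi_{y^*}\le qe^{-\Lambda\gamma/4}$, and line 3 suffices. Hence
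$$(1-F)\tilde h\le\sigma\pi_{y^*}\mathbf 1_{y^*}+\eta u\le h,$$
and the copier is perfect by Lemma 4.

For fixed $x$, the rolls are independent and identically distributed. By Wald's identity, lines 2 and 4 cost $O(1)$ times the expected cost of one test on $x$. Averaging over $X$ gives $O(d)=O(\gamma^{-2}\ln(1/\eta))$. Line 3 adds at most $nqe^{-n\gamma^2/4}=O(\gamma^{-2})$.

For $\sigma<1/2$, run the copier for skill $1/2$ with probability $2\sigma$, and otherwise guess uniformly. This has law (2) and cost $O(\sigma/\gamma^2)$. ∎

*Remark.* Exact knowledge of the skills is needed only to remove an exponentially small error. Suppose the workers are standard, with unknown skills of at least a known $\theta$. Poll uniformly with $\xi=\mathbf 1_{x_i}$, let the scores be the vote shares, and take $\gamma=\theta/2$. By Hoeffding's inequality, the truth leads by $\gamma$ except with probability $qe^{-n\theta^2/8}$, so the proof of Lemma 2 still applies. Sampling $\tilde h$ then has the cost in Theorem 2 and leaves $(Y,X,Z)$ within total variation $qe^{-n\theta^2/8}$ of the honest law.

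## IV. PERFECT COPYING FOR GENERAL CASES

In [1], accuracy may depend on the task, and some false values may be more tempting than others. For identical workers, both effects are captured as follows. Each task has a hidden answer distribution $p$, drawn from an arbitrary known prior $\mu$. Given $p$, the answers are independent with law $p$. A copier is now *perfect* if $(X,Z)$ has the law of $n+1$ such answers.

Fix $\rho\in(0,1/q)$, and assume that $p_a\ge\rho$ for all $a$, almost surely. Constants in this section may also depend on $\rho$.

### A. Inputs That Need a Large Correction

Let $\bar x$ be the empirical distribution of $x$, let $D$ denote relative entropy, and let $\|\cdot\|$ be the Euclidean norm. The target law is $h(x)=M(\bar x)$, where
$$M(z)=\frac{\int p\,e^{-nD(z\|p)}\,d\mu(p)}{\int e^{-nD(z\|p)}\,d\mu(p)}.$$
Pinsker's inequality and the chi-square bound on relative entropy give
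$$\tfrac12\|z-p\|^2\le D(z\|p)\le\|z-p\|^2/\rho. \tag{4}$$

Repeating a random answer produces the law $\bar x$. For $k\ge0$, let $\Delta_k=2^k/\sqrt n$, and let $V_k$ be the set of empirical distributions $z$ with $\|M(z)-z\|>\Delta_k$. Put $\beta=\sqrt\rho/8$. The next lemma shows that the data are rarely even close to $V_k$.

**Lemma 5.** *Uniformly in $n$ and $\mu$, $\Pr[\operatorname{dist}(\bar X,V_k)\le2\beta\Delta_k]=O(4^{-k})$.*

*Proof:* Write $\Delta=\Delta_k$. For $z\in V_k$, Jensen's inequality gives
$$\int(\|p-z\|-\Delta)\,e^{-nD(z\|p)}\,d\mu>0 .$$
Let $U_z$ be the closed ball about $z$ of radius $4\beta\Delta\le\Delta/2$. By (4), the integrand is at most $-(\Delta/2)e^{-n\Delta^2/4}$ on $U_z$. It is positive only where $\|p-z\|>\Delta$, and there we use the lower bound in (4). Rearranging gives
$$\mu(U_z)\le\frac2\Delta\int_{\|p-z\|>\Delta}\|p-z\|\,e^{-n\|p-z\|^2/4}\,d\mu. \tag{5}$$

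Take a maximal $\beta\Delta$-separated subset of $V_k$. Its balls $U_z$ cover the $3\beta\Delta$-neighborhood of $V_k$. By comparing volumes, at most $(1+2(j+1)/\beta)^q$ of its points lie within $(j+1)\Delta$ of any given $p$. Summing (5) over the subset bounds the prior mass of the neighborhood by
$$2\sum_{j\ge1}\big(1+2(j+1)/\beta\big)^q(j+1)\,e^{-4^kj^2/4}=O(4^{-k}).$$
Finally, $\mathbb E\|\bar X-p\|^2\le1/n$, so $\Pr[\|\bar X-p\|>\beta\Delta]\le\beta^{-2}4^{-k}$. The triangle inequality completes the proof. ∎

### B. An Alarm at Every Scale

**Theorem 3.** *For every $n$ and every prior supported on $\{p:\min_ap_a\ge\rho\}$, there is a perfect copier with read cost $O(\sqrt n)$. The constant depends only on $q$ and $\rho$.*

*Proof:* We apply Lemma 4 with $\tilde h(x)=\bar x$, which costs one read. First, the alarm rings with probability $\min\{1,\Delta_0/\rho\}$. Next, for each $k$ with $V_k\neq\emptyset$, it runs the following check with probability $w_k=\min\{1,4\Delta_k/\rho\}$.

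The check reads $N_k=O((k+1)/\Delta_k^2)$ independent uniform positions. By Hoeffding's inequality, we can choose $N_k$ so that their empirical distribution is within $\beta\Delta_k$ of $\bar x$ except with probability $\rho4^{-k}$. The check rings the alarm if that distribution is within $\beta\Delta_k$ of $V_k$.

Let $\delta=\|M(\bar x)-\bar x\|$. We claim that
$$F(x)\ge\min\{1-\rho,\ \delta/\rho\}.$$
This is immediate if $\delta\le\Delta_0$. Otherwise $\Delta_k<\delta\le2\Delta_k$ for some $k$. Then $\bar x\in V_k$, so $F\ge(1-\rho)w_k$, and the claim follows because $\rho\le1/2$.

Every coordinate of $M$ is at least $\rho$. So whenever $\bar x_a>M_a(\bar x)$, we have
$$1-M_a(\bar x)/\bar x_a\le\min\{1-\rho,\ \delta/\rho\}\le F(x).$$
Thus $(1-F)\bar x\le M(\bar x)$, and the copier is perfect.

The checks cost $\sum_kw_kN_k=O(\sqrt n\sum_k(k+1)2^{-k})=O(\sqrt n)$. By Lemma 5, the alarm rings on the random input $X$ with probability at most
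$$\Delta_0/\rho+\sum_kw_k\,O(4^{-k})=O(1/\sqrt n),$$
and it then costs at most $n$ reads. ∎

## V. LOWER BOUNDS

In this section and the next, the workers are standard with common skill $\theta\le1/2$, unless stated otherwise. Accuracy alone forces very little, since repeating one answer already achieves skill $\theta$. We use a second constraint. An honest worker's answer barely responds to small fluctuations in a large crowd's vote. A copier that reads little cannot be both accurate and unresponsive.

Let $P=C(1,\cdot)$, $Q=C(2,\cdot)$ and $P_t=(1-t)P+tQ$. Write $\mathbb E_t$ for expectation when the answers are independent with law $P_t$. Thus $t=0$ corresponds to $Y=1$, and $t=1$ to $Y=2$. Put
$$\chi=\frac{\theta^2}{AB}\le2q^2\theta^2,\qquad \mathcal T[G]=G(1)-G(0)-\frac{G'(0)+G'(1)}2 .$$
Note that $D(P\|Q)=D(Q\|P)=\theta\ln(A/B)\le\chi$.

**Lemma 6.** *Suppose an adaptive randomized algorithm reads a random number $\tau$ of answers and outputs $f\in[-1,1]$. Then $G(t)=\mathbb E_tf$ satisfies*
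$$|\mathcal T[G]|\le\chi\,(\mathbb E_0\tau+\mathbb E_1\tau).$$

*Proof:* The algorithm is a mixture of finitely many deterministic decision trees that never reread an answer, so it suffices to treat one tree. A leaf reached by reading the values $a_1,\dots,a_\tau$ has probability $L(t)=\prod_jP_t(a_j)$. The function $\varphi=\ln L$ is concave. Hence $z=\varphi(1)-\varphi(0)$ lies between $\varphi'(1)$ and $\varphi'(0)$. Moreover,
$$\varphi'(0)-\varphi'(1)=\sum_j\frac{(Q(a_j)-P(a_j))^2}{P(a_j)Q(a_j)}\le\tau\chi .$$
Since $L(1)-L(0)=(L(0)+L(1))\tanh(z/2)$, we have
$$\mathcal T[L]=(L(0)+L(1))\Big(\tanh\frac z2-\frac z2\Big)-\frac{L(0)(\varphi'(0)-z)+L(1)(\varphi'(1)-z)}2 .$$
For every real $v$, $|v-\tanh v|\le v\tanh v$. For $v\ge0$ this is equivalent to $1+2v\le e^{2v}$, and both sides are even in $v$. Therefore
$$|\mathcal T[L]|\le\tfrac12(L(1)-L(0))\,z+\tfrac12(L(0)+L(1))\,\tau\chi .$$
Summing over the leaves gives
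$$|\mathcal T[G]|\le\tfrac12(\mathbb E_1z-\mathbb E_0z)+\tfrac\chi2(\mathbb E_0\tau+\mathbb E_1\tau).$$
By Wald's identity, $\mathbb E_1z=D(Q\|P)\,\mathbb E_1\tau$ and $\mathbb E_0z=-D(P\|Q)\,\mathbb E_0\tau$. The lemma follows. ∎

For $j\in\{0,1\}$, let
$$S_j=\sum_i\frac{Q(X_i)-P(X_i)}{P_j(X_i)}.$$
For any function $\phi$ of $X$, the derivative of $\mathbb E_t\phi$ at $t=j$ is $\mathbb E_j[\phi S_j]$. Also $\mathbb E_jS_j=0$ and $\mathbb E_jS_j^2=n\theta^2(1/A+1/B)\le n\chi$. With $\varepsilon_n$ from Lemma 1, put
$$\zeta=4\varepsilon_n+2\sqrt{n\chi\varepsilon_n}=O\big(e^{-\Omega(n\theta^2)}\big).$$

**Lemma 7.** *The function $H(t)=\mathbb E_t[\pi_2-\pi_1]$ satisfies $|\mathcal T[H]-2|\le\zeta$.*

*Proof:* By symmetry and Lemma 1, $\mathbb E_0[1-\pi_1]\le\varepsilon_n$. Since $0\le1+\pi_2-\pi_1\le2(1-\pi_1)$, we get $|H(0)+1|\le2\varepsilon_n$. The Cauchy–Schwarz inequality gives
$$|H'(0)|=\big|\mathbb E_0[(1+\pi_2-\pi_1)S_0]\big|\le2\sqrt{n\chi\varepsilon_n}.$$
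The same bounds hold for $|H(1)-1|$ and $|H'(1)|$. ∎

**Theorem 4.** *There is a constant $K=K(q)$ such that, if $\theta\le1/2$, $\sigma\in(0,1)$ and $n\ge K\theta^{-2}\ln\frac2{1-\sigma}$, the least read cost of a perfect copier with claimed skill $\sigma$ is*
$$\Theta\Big(\frac1{\theta^2}\ln\frac1{1-\sigma}\Big).$$

*Proof:* The upper bound is Theorem 2. Choose $K$ so that $\zeta\le1$ and $\varepsilon_n\le\eta$. Consider a perfect copier of read cost $R$. Since $Y$ is uniform, $\mathbb E_0\tau+\mathbb E_1\tau\le qR$.

Take $f=\mathbf 1_2(Z)-\mathbf 1_1(Z)$. Equation (2) holds on every input, so $G=\sigma H$. Lemmas 6 and 7 give $\sigma\le q\chi R$. If $\eta\ge1/16$, then $\ln(1/\eta)\le3\sigma$, and we are done.

If $\eta<1/16$, we use the classical bound for sequential tests [8]. The event $Z=1$ has probability at least $1-2\eta$ when $Y=1$, and at most $2\eta$ when $Y=2$. Wald's identity and data processing give
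$$q\chi R\ge D(P\|Q)\,\mathbb E_0\tau\ge(1-2\eta)\ln\frac1{2\eta}-\ln2\ge\frac13\ln\frac1\eta .$$
This proves the remaining case. ∎

**Corollary 1.** *For each $\rho\in(0,1/q)$ and all large $n$, some prior allowed in Theorem 3 forces read cost $\Omega(\sqrt n)$. Without the lower bound on answer probabilities, the read cost can be $\Omega(n)$.*

*Proof:* For the first claim, take standard workers with $\sigma=\theta=\sqrt{2K/n}$. For large $n$, we have $B\ge\rho$ and Theorem 4 applies.

For the second, let $q=2$, and let $p$ be $(1,0)$ or $(1/2,1/2)$ with equal probability. On the all-ones input, a perfect copier outputs $2$ with probability at most $1/6$. Changing any single entry raises this to $1/2$. Each entry of the all-ones input is therefore read with probability at least $1/3$. That input has probability at least $1/2$, so the read cost is at least $n/6$. ∎

## VI. MECHANISM ANALYSIS

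### A. Limits of Truth Discovery

**Corollary 2.** *Let standard workers with known skills $\theta_i\in[\theta,1)$ submit in order. Any final segment of them, including the whole crowd, can be replaced by copiers without changing the law of the data. Copier $i$ reads only earlier submissions, at read cost $O(\theta^{-2}\ln\frac1{1-\theta_i})$ per task.*

*Proof:* Copier $i$ applies Theorem 2 to its predecessors with $\sigma=\theta_i$, or guesses uniformly if it is first. By induction, its input has the honest law. Its cost bound therefore holds, and its output extends that law by one answer. ∎

Thus no test on the answers, however many tasks it sees, can distinguish the two crowds. For the same bids, $IMC^2$ produces the same distribution of accuracies, winners and payments for both. Yet if the whole crowd is replaced, the data are independent of the truth, and every estimator has expected precision $1/q$. The copiers need no shared secret or private communication.

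### B. The Threshold for Copy-Proofness

**Theorem 5.** *Consider $n+1$ standard workers of known skill $\theta\le1/2$ and any number of tasks. There are positive constants $K_1,K_2,K_3$, depending only on $q$, with the following properties.*

*(a) If $\kappa\le K_1\theta c$, no payment rule based only on the submissions is copy-proof. A copy-proof rule that also sees all the truths and pays in $[0,\Pi]$ needs $\Pi\ge\frac c{2q}e^{\Omega(n\theta^2)}$.*

*(b) If $\kappa\ge K_2\theta c$ and $n\ge K_3\theta^{-2}\ln(1/\theta)$, some rule based only on the submissions is copy-proof and pays an honest worker $2c$ per task in expectation. Its realized payments may be negative.*

*Proof:* (a) The copier of Theorem 2 with $\sigma=\theta$ has read cost $O(1/\theta)$. For small $K_1$, using it on one task saves at least $c/2$. The law of the submissions is unchanged, which proves the first claim. The joint law of submissions and truths changes by at most $\mathbb E[1-\pi_Y]\le\varepsilon_n$ in total variation. Copy-proofness therefore requires $\Pi\varepsilon_n\ge c/2$.

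(b) We turn the functional $\mathcal T$ into a payment. Payments are added over tasks. Other tasks supply only independent randomness, so it suffices to consider one. Let $Z$ be a worker's submission and $X$ the other $n$ answers. Define
$$f=\mathbf 1_2(Z)-\mathbf 1_1(Z),\qquad \Psi_{12}=qf\cdot\big[\pi_2(1-S_1/2)-\pi_1(1+S_0/2)\big].$$
With $\phi(x)=\mathbb E[f\mid X=x]$, Bayes' rule gives
$$\mathbb E\Psi_{12}=\mathbb E_1[\phi\,(1-S_1/2)]-\mathbb E_0[\phi\,(1+S_0/2)]. \tag{6}$$
Let $\Psi$ be the average of the analogous quantities over all ordered pairs of distinct values. Choose $K_3$ so that $\zeta\le\theta$. An honest worker has $\phi=\theta(\pi_2-\pi_1)$, so its expected score is
$$\nu=\theta\,\mathcal T[H]\ge2\theta-\theta^2\ge\theta.$$
We pay $2c\Psi/\nu$, so honesty has utility $c$. It remains to bound the utility of deterministic deviations.

*Strategies that never read.* The score is invariant under relabeling the values, and it sums to zero over the $q$ possible submissions. Hence a constant submission has expected score $0$. Given the worker's own answer, submitting it has expected score $\nu$, and submitting another value has expected score $-\nu/(q-1)$. None of these strategies beats honesty.

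*Strategies that read.* Let $R$ be the read cost and $w$ the probability of working. The first read happens either at the start or just after the worker sees its own answer, which is uniform. Thus $R\ge1/q$.

Let $G(s,t)$ be the mean of $f$ when the worker's own answer has law $P_s$ and the others independently have law $P_t$. In the actual model, the own answer has law $\theta\pi+(1-\theta)u$ given $X$. This is within total variation $\theta(1-\pi_2)$ of $Q$, and within $\theta(1-\pi_1)$ of $P$. Replace it by $Q$ in the first term of (6) and by $P$ in the second. By Cauchy–Schwarz, each replacement changes its term by at most $2\theta\varepsilon_n+\theta\sqrt{n\chi\varepsilon_n}$. Hence
$$\mathbb E\Psi_{12}\le G(1,1)-G(0,0)-\tfrac12\big(\partial_tG(0,0)+\partial_tG(1,1)\big)+\theta\zeta .$$
The right side equals
$$\mathcal T[t\mapsto G(t,t)]+\tfrac12\big(\partial_sG(0,0)+\partial_sG(1,1)\big)+\theta\zeta .$$

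Lemma 6 bounds the first term, with the own answer counted as one extra read. For the second, note that $G$ is affine in $s$, that the decision to work does not depend on the own answer, and that $P$ and $Q$ have total variation $\theta$. So $\partial_sG(s,t)\le2\theta\Pr_t[\text{work}]$. Averaging over pairs of values gives
$$\mathbb E\Psi\le2\chi(R+1)+2\theta w+\theta^2\le\nu w+O(\theta^2R),$$
where the last step uses $R\ge1/q$. The utility is therefore at most $cw+(O(\theta c)-\kappa)R$. For large $K_2$, this is at most $c$. ∎

## VII. RELATED WORK

### A. Copy Detection and Incentives

Dong, Berti-Equille and Srivastava [2] developed Bayesian copy detection for data fusion. Jiang et al. [1] combined such detection with an auction, and recent work estimates dependence among AI agents [9]. Traganitis and Giannakis [10] detect workers who deviate from the Dawid–Skene model. Miao et al. [11] design attackers who appear reliable to a particular aggregation method. Our copiers reproduce the model exactly, so they pass every test based on the answers.

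Gao, Wright and Leyton-Brown [12] show that a shared cheap signal undermines peer prediction. Yu and Zhang [13] respond by letting the platform sample and audit such signals. Our copiers use no outside signal. They read only submissions that the platform already holds, and auditing against those cannot expose them.

### B. Exact Simulation

Bernoulli factories were characterized by Keane and O'Brien [14] and made fast by Nacu and Peres [5] and Huber [4]. Dughmi et al. [6] brought them into mechanism design. Lemma 3 is assembled from these tools. Sample amplification [15] enlarges a sample from an unknown distribution approximately, with access to the whole sample. Our problem is exact, has a known prior, and charges for reads.

The closest precedent is the Pólya urn [16]. For a Dirichlet prior, repeating a random earlier answer or drawing a fresh one from the prior mean, with suitable probabilities, is a perfect copier with at most one read. Theorems 2–4 give the corresponding costs for the worker model of [1] and for arbitrary priors with answer probabilities bounded away from zero.

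## VIII. CONCLUSION

In a large crowd of skill $\theta\le1/2$, a copier that knows the model and reads adaptively needs $\Theta(1/\theta)$ expected reads to be indistinguishable from an independent member. No refinement of *DATE* can detect it from the answers. No payment rule without ground truth can deter it unless a read costs $\Omega(\theta)$ times the work, and a cost of that order is enough. Below this threshold, a platform must rely on something beyond the submitted data, such as restricting access to earlier answers. The leading constants and the optimal dependence on the number of values remain open.
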